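\documentclass[12pt,fleqn]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{booktabs}
\usepackage{hyperref}
\usepackage[capitalize,sort]{cleveref}

\let\eps\varepsilon
\newcommand*{\defeq}{:=}
\DeclareMathOperator{\clamp}{clamp}
\DeclareMathOperator{\amp}{amp}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{observation}[theorem]{Observation}
\crefname{observation}{Observation}{Observations}

\title{Approximating WEF1+fPO for Chores\\ with Unequal Entitlements is PPAD-Hard}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We consider the computation of fair and fractionally Pareto optimal (fPO) allocations
of $m$ indivisible chores among $n$ agents with additive disutilities.
For equal entitlements, a known polynomial-time algorithm finds an fPO allocation
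that is envy-free within a factor of 2 once each agent deletes two chores.
We show that no such guarantee extends to unequal entitlements,
unless PPAD has polynomial-time algorithms.
For every $\eps \in (0,1)$ and every polynomial-time computable factor $\alpha(n,m)$,
even an exponential one, it is PPAD-hard to find an fPO allocation that is
weighted envy-free within a factor of $\alpha$ once each agent deletes $n^{1-\eps}$ chores.
Two distinct entitlements suffice.
With three distinct entitlements, hardness holds for a factor of $n^{\Omega(1)}$
even if the deleted chores are transferred to the envied agent.
Consequently, finding an fPO allocation of mixed manna that is
weighted envy-free up to one transfer (WEF1T) is PPAD-complete.
\end{abstract}

\section{Introduction}
\label{sec:intro}

People who share goods or duties often have different claims on them.
A part-time employee, for example, should get less work than a full-time one.
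This is modeled by giving each agent $i$ an \emph{entitlement} $w_i > 0$
and comparing bundles per unit of entitlement.
For indivisible items, the standard fairness requirement is then
weighted envy-freeness up to one item (WEF1).
The efficiency requirement that Fisher markets certify is fractional Pareto optimality (fPO).

Garg and Sharma \cite{gs} studied unequal entitlements for \emph{mixed manna},
where items may be goods or chores. They gave two polynomial-time algorithms.
The first handles any number of agents and achieves a relaxation of WEF1,
weighted envy-freeness up to one transfer (WEF1T), with no efficiency guarantee.
The second achieves WEF1+fPO, but only for two agents.
It is natural to ask for one algorithm that handles any number of agents,
is efficient, and keeps weighted envy under some control.

Existence is not the obstacle. WEF1T+fPO allocations always exist for mixed manna \cite{lltz},
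and WEF1+fPO allocations always exist for chores \cite{mahara}.
Computing the latter is PPAD-complete even for equal entitlements \cite{shah}.
However, for equal entitlements, a small relaxation makes the problem easy.
To state this, let $d_i$ be agent $i$'s additive disutility function.
Call an allocation $A$ of chores \emph{$\alpha$-WEF$k$} if for all agents $i \neq j$,
there is a set $S \subseteq A_i$ of at most $k$ chores such that
\[ \frac{d_i(A_i \setminus S)}{w_i} \le \alpha \cdot \frac{d_i(A_j)}{w_j}. \]
For equal entitlements, fPO can be achieved in polynomial time together with
$(\alpha, k) = (2, 2)$, or with $(\alpha, k) = (n/2, 1)$ \cite{shah}.

Many algorithms in fair division have been carried over from equal to unequal entitlements
with no loss in their guarantees. We show that these cannot be carried over,
even if we accept an exponential loss, unless PPAD has polynomial-time algorithms.

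\subsection{Our Results}
\label{sec:our-results}

Our hard instances have $n$ agents with additive valuations and $m$ items, all of which are chores.
Fix any $\eps \in (0, 1)$, and let $k \defeq \lfloor n^{1-\eps} \rfloor$.

In \cref{sec:hard:del}, we show that finding an $\alpha$-WEF$k$+fPO allocation is PPAD-hard
for \emph{every} factor $\alpha(n,m)$ that is computable in time polynomial in $n+m$,
such as $2^{nm}$. This holds with only two distinct entitlements.
It implies the same hardness for $\alpha$-WEF1+fPO and $\alpha$-WEF2+fPO.

The parameter that does govern approximability is the ratio $\rho$
of the largest entitlement to the smallest.
The factor $2\rho$ is achievable with two deletions, by ignoring the entitlements.
We show that the factor $\rho^{1/400}$ is PPAD-hard with $k$ deletions,
even if the input is written in unary.

In \cref{sec:hard:trn}, we allow an agent to transfer $k$ chores to the agent she envies.
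With three distinct entitlements, the problem remains PPAD-hard for the factor $n^{\delta}$,
where $\delta > 0$ depends only on $\eps$.
As a result, WEF1T+fPO for mixed manna, which combines the guarantees
of the two algorithms in \cite{gs}, is PPAD-complete.

Both results come from one reduction.
In \cref{sec:circuits}, we encode a two-player game in a monotone circuit
whose values lie in an interval of constant length.
In \cref{sec:market}, we make the logarithms of market prices simulate this circuit.
Entitlements enter through agents whose entitlement is very small.
Such an agent must hold some chore, but cannot hold much.
She can therefore carry a price from one part of the market to another without affecting it.
Since the base of the logarithm can be as large as we like,
the simulation survives any approximation factor.

Our proofs use fPO. They do not give hardness for the weaker requirement
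of Pareto optimality among integral allocations (PO).

\subsection{Related Work}

\Cref{table:results} lists the results closest to ours.

\begin{table}[htb]
\centering
\caption{Results for additive valuations. Notions without the prefix W assume equal entitlements.
In the last two rows, $1 \le k \le n^{1-\eps}$ and $\alpha$ is polynomial-time computable.}
\label{table:results}
\vspace{0.5em}
\small
\begin{tabular}{llll}
\toprule
guarantee & items & restriction & status
\\ \midrule
WEF1 & mixed & -- & polytime \cite{lltz,teh}
\\ WEF1+fPO & mixed & $n=2$ & polytime \cite{gs}
\\ EF1+fPO & mixed & -- & may not exist \cite{ms}
\\ WEF1T+fPO & mixed & -- & exists \cite{lltz}
\\ WEF1+PO & goods & -- & pseudo-polytime \cite{cisz}
\\ \midrule
WEF1+fPO & chores & -- & exists \cite{mahara}, in PPAD \cite{shah}
\\ $(1+1/n)$-EF$k$+fPO & chores & fixed $k$ & PPAD-hard \cite{shah}
\\ $(n/2)$-EF1+fPO & chores & -- & polytime \cite{shah}
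\\ $\frac{k}{k-1}$-EF$k$+fPO & chores & $k \ge 2$ & polytime \cite{shah}
\\ \midrule
$\alpha(n,m)$-WEF$k$+fPO & chores & 2 entitlements & PPAD-hard (\cref{thm:del})
\\ $n^{\delta}$-WEF$k$T+fPO & chores & 3 entitlements & PPAD-hard (\cref{thm:trn})
\\ \bottomrule
\end{tabular}
\end{table}

The closest work is that of Shah \cite{shah}.
His hardness result holds for equal entitlements, and also extends to $n^{1-\eps}$ deletions.
It concerns factors close to 1. His algorithms, which build on the earning-restricted equilibria
of Garg, Murhekar, and Qin \cite{gmq}, show that this is unavoidable when $k$ is large.
What is new here is the unbounded factor, the resulting separation between equal
and unequal entitlements, and the extension to transfers.

Several ideas in our reduction have precedents.
Shah encodes variables in the multipliers that support an fPO allocation,
tests their ratios with contested chores, uses auxiliary agents to turn price gaps into envy,
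and adds a common term to make all responses monotone.
Our version of the last step resembles Berkowitz's elimination of negations
from slice functions \cite{berkowitz}.
Our way of limiting the number of undecided signals follows the
\textsc{Purify} gate of Deligkas, Fearnley, Hollender, and Melissourgos \cite{dfhm}.

Share-based fairness behaves differently.
Weighted proportionality up to one item can be achieved with fPO in polynomial time,
even for mixed manna \cite{ams}.

\section{Preliminaries}

We write $[t]$ for the set $\{1, \ldots, t\}$,
and $|x|$ for the sum of the entries of a non-negative vector $x$.

\subsection{Fair Division Instances}

An instance consists of agents $[n]$, items $[m]$, a rational entitlement $w_i > 0$
for each agent $i$, and a rational value $v_i(c)$ for each agent $i$ and item $c$.
Values are additive over items. In a \emph{chores instance}, the disutility
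$d_i(c) \defeq -v_i(c)$ is positive for all $i$ and $c$.
In a \emph{mixed manna instance}, the signs are arbitrary.
Let $\rho \defeq \max_{i,j} w_i/w_j$.

An \emph{allocation} $A = (A_1, \ldots, A_n)$ is a partition of the items,
and agent $i$ \emph{holds} the items in $A_i$.
A \emph{fractional allocation} may split items, and values extend to it linearly.

\subsection{Fairness}

\begin{definition}
Let $\alpha \ge 1$ and let $k$ be a positive integer.
An allocation $A$ of chores is $\alpha$-WEF$k$ if for all agents $i \neq j$,
some $S \subseteq A_i$ with $|S| \le k$ satisfies
$d_i(A_i \setminus S)/w_i \le \alpha\, d_i(A_j)/w_j$.
It is $\alpha$-WEF$k$T if for all $i \neq j$, some such $S$ satisfies
\begin{equation}
\label{eq:trn}
\frac{d_i(A_i \setminus S)}{w_i} \le \alpha \cdot \frac{d_i(A_j \cup S)}{w_j}.
\end{equation}
\end{definition}

We omit $\alpha$ when it is 1, and omit W when entitlements are equal.
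Both notions get weaker as $\alpha$ or $k$ grows, and $\alpha$-WEF$k$ implies $\alpha$-WEF$k$T.

An allocation $A$ of mixed manna is WEF1T if for all $i \neq j$, the inequality
$v_i(A_i)/w_i \ge v_i(A_j)/w_j$ can be made true by moving at most one item
between $A_i$ and $A_j$. For chores, this agrees with the definition above.

\subsection{Efficiency}

An allocation is \emph{fPO} if no fractional allocation is
at least as good for every agent and strictly better for some agent.
We need the following standard fact, which says that an fPO allocation
is part of a market equilibrium.

\begin{lemma}
\label{thm:support}
Given an fPO allocation $A$ of chores, we can find in polynomial time
rationals $\lambda_1, \ldots, \lambda_n > 0$ such that
$\lambda_i d_i(c) \le \lambda_j d_j(c)$ for all agents $i, j$ and all $c \in A_i$.
\end{lemma}
\begin{proof}
$A$ minimizes $\sum_i d_i(x_i)$ over the fractional allocations $x$ that satisfy
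$d_i(x_i) \le d_i(A_i)$ for all $i$.
Let $\mu_i \ge 0$ be optimal dual multipliers of these constraints, and let $\lambda_i \defeq 1 + \mu_i$.
By LP duality, $A$ minimizes $\sum_i \lambda_i d_i(x_i)$ over all fractional allocations.
So each chore $c$ is held by an agent who minimizes $\lambda_i d_i(c)$.
\end{proof}

\subsection{Symmetric Games}

In the problem \textsc{SymNash}, we are given a positive integer $P$ in unary
and a matrix $R \in \{0, \ldots, P\}^{q \times q}$.
We must find a probability vector $x$ such that
$(Rx)_v \ge \max_{v'} (Rx)_{v'} - 1$ whenever $x_v > 0$.

\begin{lemma}
\label{thm:symnash}
\textsc{SymNash} is PPAD-hard.
\end{lemma}
\begin{proof}
Chen, Deng, and Teng \cite{cdt} proved that it is PPAD-hard to find a $(1/r)$-approximate
Nash equilibrium of a bimatrix game $(B, B')$ with $B, B' \in [0,1]^{r \times r}$.
We apply the usual symmetrization. Let $Q \defeq 10r$, $P \defeq 2Q$, and
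\[ R \defeq \begin{pmatrix} 0 & \lfloor Q(1+B) \rfloor \\ \lfloor Q(1+B'^{\top}) \rfloor & 0 \end{pmatrix}, \]
where addition and rounding are entrywise. Let $x = (x', x'')$ be a solution.
By symmetry, assume $|x''| \ge 1/2$. Then $\max_v (Rx)_v \ge Q/2$.
Any $v$ in the support of $x''$ satisfies $Q/2 - 1 \le (Rx)_v \le 2Q|x'|$, so $|x'| \ge 1/5$.

For $v$ in the support of $x'$ and any $v' \in [r]$, we have
$Q((Bx'')_{v'} - (Bx'')_v) \le 1 + |x''| \le 2$.
So $v$ is within $10/Q = 1/r$ of a best response to $x''/|x''|$.
The same argument applies to the other player.
Thus $(x'/|x'|, x''/|x''|)$ is a $(1/r)$-approximate equilibrium.
\end{proof}

\section{Min-Max Circuits}
\label{sec:circuits}

We first define the circuits that our markets will simulate,
and the conditions that the simulation will guarantee.
We then show that these conditions are enough to solve \textsc{SymNash}.

\subsection{Circuits and States}

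A \emph{circuit} has a finite set $V$ of \emph{nodes}, and may contain cycles.
A \emph{term} is a pair $(a, j)$, where $a \in V$ and $j$ is an integer with $|j| \le 18$.
A \emph{clause} $f$ is a set of one or two terms.
Its value at $y \in \mathbb{R}^V$ is $f(y) \defeq \min_{(a,j) \in f} (y_a + j)$.
Each node $b$ has its own clauses, in which $b$ does not appear, and is of one of two kinds:
\begin{enumerate}
\item A \emph{plain} node has one or two clauses, all of which are called \emph{major}.
\item A \emph{pusher} with input $a$ has the major clause $\{(a,-1)\}$
    and the \emph{minor} clause $\{(a,1)\}$.
\end{enumerate}
Given $y$, let $F_b^-$ be the largest value of a major clause of $b$,
and let $F_b^+$ be the largest value of any clause of $b$.
So $F_b^- = F_b^+$ for a plain node, and $F_b^{\pm} = y_a \pm 1$ for a pusher with input $a$.

We would like to have $F_b^- \le y_b \le F_b^+$ for all $b$,
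with pushers raising large inputs and lowering small ones.
The market will only give us the following weaker guarantee.
Throughout the paper, $\Lambda \defeq 127$.

\begin{definition}[state]
\label{defn:state}
Let $y \in [0, \Lambda]^V$ satisfy $\min_b y_b = 0$.
Let $z \defeq 0$ if $\max_b y_b = \Lambda$, and $z \defeq -\infty$ otherwise.
We call $y$ a \emph{state} if at least one of the following holds:
\begin{enumerate}
\item[(S1)] $y_b \ge \min(\Lambda, F_b^+)$ for all $b \in V$.
\item[(S2)] $y_b \le \max(z, F_b^-)$ for all $b \in V$.
\item[(S3)] $\min(\Lambda, F_b^-) \le y_b \le \max(z, F_b^+)$ for all $b \in V$.
    Moreover, $y_b \le y_{b'} + 3$ for all pushers $b, b'$ such that
    $y_b < \min(\Lambda, F_b^+)$ and $y_{b'} > \max(z, F_{b'}^-)$.
\end{enumerate}
\end{definition}

\subsection{Encoding a Game}
\label{sec:circuits:game}

Fix an instance $(P, R)$ of \textsc{SymNash} with $q$ strategies, and let $K \defeq 12Pq$.
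We begin with a node $s$, called the \emph{anchor}, and a node $u_{v,0}$ for each $v \in [q]$.
Their clauses are given below. We use three building blocks, each of which creates new nodes.
\begin{enumerate}
\item $a + 6$ is a plain node with the clause $\{(a, 6)\}$.
\item $\clamp_r(a)$ is a plain node with the clauses $\{(s,-r)\}$ and $\{(a,0), (s,r)\}$.
    It computes the projection of $y_a$ onto $[y_s - r, y_s + r]$.
\item The \emph{amplifier} $\amp(a)$ passes $a$ through a chain of 42 pushers,
    and outputs $\clamp_{18}$ of the last one.
\end{enumerate}
For $v \in [q]$ and $j \in [K]$, let
\[ o_{v,j} \defeq \amp(u_{v,j-1}), \qquad u_{v,j} \defeq \amp(u_{v,j-1} + 6). \]
We call the nodes $o_{v,j}$ \emph{signals}.

The $r$th largest entry of a list of signals can be computed by a polynomial-size acyclic network
of plain nodes, each taking the minimum or maximum of two earlier nodes (e.g., by bubble sort).
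We use such networks to close the circuit.
\begin{enumerate}
\item The anchor $s$ is a plain node that copies the $(K/2)$th largest of all $qK$ signals.
\item For $v, v' \in [q]$, let $L_{v,v'}$ be the list in which each signal $o_{i,j}$
    appears $2P + R_{v,i} - R_{v',i}$ times. This multiplicity lies between $P$ and $3P$.
    Node $g_{v,v'}$ computes the $P(K-2q)$th largest entry of $L_{v,v'}$.
\item $u_{v,0}$ is $\clamp_6$ of a node that computes $\min_{v'} g_{v,v'}$.
\end{enumerate}
The anchor and the nodes of these min-max networks are called \emph{selectors}.
The size of the circuit is polynomial in $P$ and $q$.

\begin{lemma}
\label{thm:clean}
Every state $y$ of this circuit satisfies $F_b^- \le y_b \le F_b^+$ for all $b \in V$.
Moreover, there is a $\tau \in \mathbb{R} \cup \{-\infty\}$ such that every pusher $b$ with input $a$
has $y_b = y_a + 1$ if $y_a > \tau$, and $y_b = y_a - 1$ if $y_a < \tau - 5$.
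\end{lemma}
\begin{proof}
Note that $z \le y_s \le \Lambda$.
Under (S1) or (S3), we have $y_b \ge \min(\Lambda, F_b^-)$ for all $b$.
Then all clamps are at least $y_s - 18$, and hence so are all selectors and amplifier inputs.
So every node is at least $y_s - 60$.
Under (S2) or (S3), we have $y_b \le \max(z, F_b^+)$ for all $b$.
Then all clamps and selectors are at most $y_s + 18$, all amplifier inputs are at most $y_s + 24$,
and every node is at most $y_s + 66$.

\textbf{Case 1}: (S1) holds.
\\ By induction, the $i$th pusher of each amplifier is at least $\min(\Lambda, y_s - 18 + i)$.
So all signals, and hence all selectors, are at least $\min(\Lambda, y_s + 18)$.
Since $s$ is a selector, $y_s = \Lambda$.
Then every node is at least $\Lambda - 60$, contradicting $\min_b y_b = 0$.

\textbf{Case 2}: (S2) holds.
\\ By induction, the $i$th pusher of each amplifier is at most $\max(z, y_s + 24 - i)$.
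So all signals, and hence all selectors, are at most $\max(z, y_s - 18)$.
This forces $y_s = z = 0$.
Then every node is at most $66 < \Lambda$, contradicting $z = 0$.

\textbf{Case 3}: (S3) holds.
\\ All nodes lie in $[y_s - 60, y_s + 66]$ and the smallest is 0,
so $\max_b y_b \le 126 < \Lambda$ and $z = -\infty$.
Therefore $F_b^- \le y_b \le F_b^+$ for all $b$.

If every pusher $b$ has $y_b = F_b^+$, take $\tau \defeq -\infty$.
Otherwise, among the pushers with $y_b < F_b^+$, choose $b$ with the largest input value,
and let $\tau$ be this value. Any pusher whose input exceeds $\tau$ adds 1.
If a pusher $b'$ with input $a'$ has $y_{b'} > y_{a'} - 1$, then (S3) gives
$\tau \le y_b + 1 \le y_{b'} + 4 \le y_{a'} + 5$.
\end{proof}

\begin{lemma}
\label{thm:decode}
Let $y$ be a state of this circuit. For $v \in [q]$, let $X_v$ be the number of $j \in [K]$
for which $o_{v,j}$ has value $y_s + 18$.
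Then $X \neq 0$, and $X/|X|$ solves the \textsc{SymNash} instance.
\end{lemma}
\begin{proof}
We only use the conclusion of \cref{thm:clean}, so we may translate $y$ and $\tau$ to make $y_s = 0$.
Call a node \emph{high} if its value is $18$, \emph{low} if its value is $-18$,
and \emph{decided} in either case.
Amplifier inputs lie in $[-18, 24]$. So an amplifier's output is high if its input exceeds $\tau$,
and low if its input is below $\tau - 5$. This gives three facts for all $v$ and $j$:
\begin{enumerate}
\item[(a)] If $u_{v,j-1}$ exceeds $\tau$, then $o_{v,j}$ and $u_{v,j}$ are high.
\item[(b)] If $u_{v,j-1}$ is below $\tau - 11$, then $o_{v,j}$ and $u_{v,j}$ are low.
\item[(c)] At least one of $o_{v,j}$ and $u_{v,j}$ is decided, since their amplifiers' inputs differ by 6.
\end{enumerate}

Each $u_{v,0}$ lies in $[-6, 6]$.
If $\tau < -6$, then (a) makes all signals high. If $\tau > 17$, then (b) makes all signals low.
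Both contradict $y_s = 0$, so $-6 \le \tau \le 17$.
Thus a high node exceeds $\tau$, and a low node is below $\tau - 11$.
Once $u_{v,j}$ is decided, $o_{v,j'}$ is therefore decided for all $j' > j$.
By (c), each $v$ has at most one undecided signal.
Since the $(K/2)$th largest signal is $0$, we get
\begin{equation}
\label{eq:mass}
5Pq \le K/2 - q \le |X| < K/2.
\end{equation}

The list $L_{v,v'}$ has exactly $2P|X| + (RX)_v - (RX)_{v'}$ high entries,
and at most $3Pq$ undecided entries.
Let $v^*$ maximize $(RX)_v$. By \eqref{eq:mass}, each list $L_{v^*,v'}$
has at least $P(K - 2q)$ high entries.
So every $g_{v^*,v'}$ is high, and $u_{v^*,0}$ has value 6.
If $\tau < 6$, then (a) would give $X_{v^*} = K$, contradicting \eqref{eq:mass}. So $\tau \ge 6$.

Now suppose $(RX)_v \le (RX)_{v^*} - 5Pq$.
Then the number of entries of $L_{v,v^*}$ that are not low is less than $PK - 5Pq + 3Pq = P(K - 2q)$.
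So $g_{v,v^*}$ is low, and $u_{v,0}$ has value $-6 < \tau - 11$. By (b), $X_v = 0$.
Therefore $X_v > 0$ implies $(RX)_{v^*} - (RX)_v < 5Pq \le |X|$.
\end{proof}

\section{Simulating Circuits Using Fisher Markets}
\label{sec:market}

We now turn a circuit into a chores instance, and identify five conditions
under which an fPO allocation yields a state.
The numbers and sizes of the chores, and the entitlements, are left open in this section.
In \cref{sec:hard}, we choose them so that fairness implies the five conditions.

\subsection{Agents and Chores}

Each node $b$ has an agent called \emph{hub} $b$.
Each chore $c$ has a \emph{size} $\sigma(c) > 0$ and \emph{belongs} to one hub.
It is \emph{foreign} to the other hubs. The following disjoint non-empty sets of chores belong to hub $b$:
\begin{enumerate}
\item the \emph{stock} of $b$;
\item a \emph{batch} for each clause of $b$, called major or minor according to the clause;
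\item if $b$ is a pusher, a set $T_{b,b'}$ of \emph{tokens} for each pusher $b' \neq b$.
\end{enumerate}

The other agents are called \emph{scouts}.
Each scout has a \emph{source} node, a set of \emph{target} chores, and an integer \emph{offset}.
There are two kinds of scouts:
\begin{enumerate}
\item For each chore $c$ in the batch of a clause $f$, and each term $(a, j) \in f$,
    there is a \emph{probe} with source $a$, the single target $c$, and offset $j$.
\item For each ordered pair $(b, b')$ of distinct pushers,
    there is a \emph{witness} $(b, b')$ with source $b'$, targets $T_{b,b'}$, and offset 3.
\end{enumerate}
A scout's targets never belong to her source.

Let $D \ge 2$ be an integer. Define $d_i(c) \defeq \sigma(c) D^{e_i(c)}$,
where the exponents $e_i(c)$ are given in \cref{table:exponents}.

\begin{table}[htb]
\centering
\caption{The exponents $e_i(c)$.}
\label{table:exponents}
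\vspace{0.5em}
\begin{tabular}{lll}
\toprule agent $i$ & chore $c$ & $e_i(c)$
\\ \midrule hub $b$ & belongs to $b$ & $0$
\\ & foreign & $\Lambda = 127$
\\ \midrule scout with source $a$ & in the stock of $a$ & $0$
\\ & any other chore belonging to $a$ & $1$
\\ & one of her targets & her offset
\\ & any remaining chore & $\Lambda + 1 = 128$
\\ \bottomrule
\end{tabular}
\end{table}

\begin{definition}[regular allocation]
In an allocation, a hub is \emph{lean} if she holds no foreign chore and no chore of a major batch.
The allocation is \emph{regular} if all of the following hold:
\begin{enumerate}
\item[(R1)] Every stock contains a chore that is held by some hub.
\item[(R2)] If some hub holds the whole of one of her batches,
    then no agent's bundle is empty, and every hub holds a chore of some batch.
\item[(R3)] If some hub holds the whole of one of her major batches, then no hub is lean.
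\item[(R4)] For every witness $(b, b')$, if hub $b$ holds her whole minor batch,
    then the witness holds a chore outside $T_{b,b'}$.
\item[(R5)] For every witness $(b, b')$, if she holds all of $T_{b,b'}$, then hub $b'$ is not lean.
\end{enumerate}
\end{definition}

\subsection{Recovering a State}

Let $A$ be an fPO allocation. Take $\lambda$ from \cref{thm:support}, and let $y_i \defeq \log_D \lambda_i$.
Call $y_i + e_i(c)$ agent $i$'s \emph{bid} for chore $c$.
Then every chore is held by a lowest bidder.

Scale $\lambda$ so that the smallest $y_b$ among hubs is 0.
Now every winning bid is at most $\Lambda$.
A hub with $y_b > \Lambda$ holds nothing, and we lower her $y_b$ to $\Lambda$.
Every chore is still held by a lowest bidder.
So we have a vector $(y_b)_{b \in V} \in [0, \Lambda]^V$ with minimum 0.
Define $z$ from this vector as in \cref{defn:state}.

\begin{lemma}
\label{thm:scout}
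Suppose $A$ satisfies (R1), and let $i$ be a scout with source $a$.
Then $y_i \ge y_a$, and $i$ holds only her targets and chores in the stock of $a$.
If she holds a stock chore, then $y_i = y_a$.
\end{lemma}
\begin{proof}
Some chore in the stock of $a$ is held by a hub.
That hub's bid is either $y_a$ or at least $\Lambda \ge y_a$.
The scout bids $y_i$ for this chore, so $y_i \ge y_a \ge 0$.

For a non-stock chore belonging to $a$, she bids $y_i + 1$, and loses to hub $a$.
For a chore with exponent $\Lambda + 1$, she bids more than $\Lambda$, and loses again.
If she holds a chore in the stock of $a$, then her bid $y_i$ is at most hub $a$'s bid $y_a$.
\end{proof}

\begin{lemma}
\label{thm:hub}
Suppose $A$ satisfies (R1), and let $f$ be a clause of node $b$.
\begin{enumerate}
\item[(i)] If $y_b < \min(\Lambda, f(y))$, then hub $b$ holds the whole batch of $f$.
\item[(ii)] If no bundle is empty and hub $b$ holds a chore in the batch of $f$, then $y_b \le f(y)$.
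\item[(iii)] If hub $b$ holds a foreign chore, then $y_b = z = 0$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Let $c$ be in the batch. Hub $b$ bids $y_b$ for it.
By \cref{thm:scout}, the probe of $c$ for a term $(a, j)$ bids at least $y_a + j \ge f(y)$,
and scouts with source $b$ bid at least $y_b + 1$. All remaining agents bid at least $\Lambda$.
So hub $b$ is the unique lowest bidder.

(ii) Let $c$ be that chore, and let $(a, j) \in f$.
The corresponding probe has a non-empty bundle and does not hold her only target $c$.
By \cref{thm:scout}, she bids exactly $y_a + j$ for $c$. So $y_b \le y_a + j$.

(iii) If the chore belongs to hub $a$, then $y_b + \Lambda \le y_a \le \Lambda$.
So $y_b = 0$ and $y_a = \Lambda$.
\end{proof}

\begin{lemma}
\label{thm:state}
If $A$ is regular, then $(y_b)_{b \in V}$ is a state.
\end{lemma}
\begin{proof}
\textbf{Case 1}: No hub holds the whole of any of her batches.
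\\ By \cref{thm:hub}(i), $y_b \ge \min(\Lambda, f(y))$ for every node $b$ and clause $f$ of $b$.
This is (S1).

\textbf{Case 2}: Some hub holds the whole of one of her major batches.
\\ By (R2) and (R3), no bundle is empty, and every hub holds either a foreign chore
or a chore in one of her major batches. Parts (ii) and (iii) of \cref{thm:hub} give (S2).

\textbf{Case 3}: Neither of the above.
\\ No hub holds the whole of any of her major batches,
so \cref{thm:hub}(i) gives $y_b \ge \min(\Lambda, F_b^-)$ for all $b$.
By (R2), no bundle is empty and every hub holds a batch chore.
So parts (ii) and (iii) give $y_b \le \max(z, F_b^+)$ for all $b$.

It remains to check the condition on pushers in (S3). Suppose that pushers $b$ and $b'$ satisfy
$y_b < \min(\Lambda, F_b^+)$ and $y_b > y_{b'} + 3$.
By \cref{thm:hub}(i), hub $b$ holds her whole minor batch.
By (R4) and \cref{thm:scout}, witness $(b, b')$ holds a stock chore,
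so she bids exactly $y_{b'} + 3 < y_b$ for each token in $T_{b,b'}$.
Every other bid for these tokens is at least $y_b$:
hub $b$ bids $y_b$, scouts with source $b$ bid at least $y_b + 1$, and the rest bid at least $\Lambda$.
So the witness holds all of $T_{b,b'}$.
By (R5), hub $b'$ is not lean. Parts (ii) and (iii) give $y_{b'} \le \max(z, F_{b'}^-)$, as required.
\end{proof}

\begin{corollary}
\label{thm:regular}
For the circuit of \cref{sec:circuits:game}, any regular fPO allocation
can be converted in polynomial time into a solution of the \textsc{SymNash} instance.
\end{corollary}
\begin{proof}
Apply \cref{thm:support,thm:state,thm:decode}.
No logarithms need to be computed, since $y_b = y_s + 18$ iff $\lambda_b = D^{18}\lambda_s$.
\end{proof}

\section{Hardness of WEF\texorpdfstring{$k$}{k}+fPO and WEF\texorpdfstring{$k$}{k}T+fPO}
\label{sec:hard}

We complete the instance in two ways, one for deletions and one for transfers.
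In both, we use the circuit of \cref{sec:circuits:game} and let $\nu \defeq |V|$.
There are $\nu$ hubs, at most $2\nu$ batches, and at most two probes per batch chore.
The number of witnesses is positive and at most $\nu^2$.

\subsection{Deleting Chores}
\label{sec:hard:del}

Fix a positive integer $k$. Let every batch and every token set have $k+1$ chores.
This determines the number of agents $n$, and $n \le 10\nu^2 k$.
Let every stock have $kn + 1$ chores. This determines $m$.
Neither $n$ nor $m$ depends on $D$.

Tokens have size $D^{-258}$, stock chores have size $1$,
chores in minor batches have size $D^{128}$, and chores in major batches have size $D^{256}$.
Scouts have entitlement $1$, and hubs have entitlement $D^{385}$.

\begin{lemma}
\label{thm:del-regular}
If $D > \alpha m$, then every $\alpha$-WEF$k$ allocation of this instance is regular.
\end{lemma}
\begin{proof}
If agent $i$ holds $k+1$ chores, each of disutility at least $x > 0$ to her,
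then one of them survives any $k$ deletions. So for every $j \neq i$,
\begin{equation}
\label{eq:survive}
d_i(A_j) \ge \frac{w_j}{w_i} \cdot \frac{x}{\alpha} > m \cdot \frac{w_j}{w_i} \cdot \frac{x}{D}.
\end{equation}

(R1) Suppose a scout $i$ holds $k+1$ stock chores.
Then \eqref{eq:survive}, with $x = 1$ and any hub $j$, gives $d_i(A_j) > mD^{384}$.
But no chore has disutility above $D^{256} \cdot D^{128}$.
So the scouts together hold at most $kn$ stock chores, and cannot exhaust any stock.

(R2) If hub $i$ holds a whole batch, apply \eqref{eq:survive} with $x = D^{128}$.
It shows that no bundle is empty, and that $d_i(A_j) > mD^{127}$ for every other hub $j$.
Stock chores and tokens have disutility at most $D^{127}$ to $i$, so $j$ holds a batch chore.

(R3) If hub $i$ holds a whole major batch, then she is not lean,
and $d_i(A_j) > mD^{255}$ for every other hub $j$.
Each chore of a lean hub has disutility at most $D^{128} \cdot D^{127}$ to $i$. So $j$ is not lean.

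(R4) If hub $b$ holds her whole minor batch and $j$ is witness $(b, b')$,
then $d_b(A_j) > mD^{-385 + 128 - 1} = mD^{-258}$.
Each token in $T_{b,b'}$ has disutility $D^{-258}$ to hub $b$. So $A_j \not\subseteq T_{b,b'}$.

(R5) If witness $i = (b, b')$ holds all of $T_{b,b'}$, apply \eqref{eq:survive} with $x = D^{-255}$.
It gives $d_i(A_{b'}) > mD^{385 - 255 - 1} = mD^{129}$.
If hub $b'$ were lean, each of her chores would belong to $b'$ and have size at most $D^{128}$.
It would then have disutility at most $D^{129}$ to $i$, a contradiction.
\end{proof}

\begin{theorem}
\label{thm:del}
Fix $\eps \in (0,1)$. For additive chores instances with two distinct entitlements,
finding an $\alpha$-WEF$\lfloor n^{1-\eps} \rfloor$+fPO allocation is PPAD-hard
in each of the following cases:
\begin{enumerate}
\item $\alpha = \alpha(n,m) \ge 1$ is any rational-valued function computable in time polynomial in $n + m$,
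    and the input numbers are written in binary.
\item $\alpha = \rho^{1/400}$, and all disutilities and entitlements are integers
    bounded by a polynomial in $m$.
\end{enumerate}
\end{theorem}
\begin{proof}
Given an instance of \textsc{SymNash}, build the instance above with
$k \defeq (10\nu^2)^{\lceil 1/\eps \rceil}$.
Then $n$ and $m$ are polynomial in $\nu$, and $n^{1-\eps} \le 10\nu^2 k^{1-\eps} \le k$.

In the first case, let $D \defeq \lfloor \alpha(n,m) \cdot m \rfloor + 1$,
which has polynomially many bits.
In the second case, let $D \defeq m^{27}$. Since $\rho = D^{385}$, we get
$\alpha m = m^{27 \cdot 385/400 + 1} < D$.
Multiplying all disutilities by $D^{258}$ makes them polynomially bounded integers.

In both cases, any solution is $\alpha$-WEF$k$+fPO, and is regular by \cref{thm:del-regular}.
The theorem follows from \cref{thm:regular,thm:symnash}.
\end{proof}

With at least two deletions, the dependence on $\rho$ in \cref{thm:del} is tight up to the exponent.

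\begin{observation}
\label{thm:upper}
A $2\rho$-WEF2+fPO allocation of chores can be found in polynomial time.
\end{observation}
\begin{proof}
By \cite[Theorem 3]{shah}, a 2-EF2+fPO allocation can be found in polynomial time.
The inequality $d_i(A_i \setminus S) \le 2d_i(A_j)$ implies
$d_i(A_i \setminus S)/w_i \le 2\rho\, d_i(A_j)/w_j$, and fPO does not depend on entitlements.
\end{proof}

\subsection{Transferring Chores}
\label{sec:hard:trn}

The previous instance does not work for transfers,
because a hub can end her envy by handing over a single large chore.
So we now make each batch out of many equal chores, and give the witnesses an intermediate entitlement.

Fix a positive integer $k$. Let $G \defeq D^{129}$, $H \defeq kG^5$, and $\eta \defeq 1/(kGH)$.
\begin{enumerate}
\item Batch chores have size 1. Each minor batch has $kG^4$ chores, and each major batch has $H$.
\item Stock chores and tokens have size $\eta$.
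    Each stock has total size $kG^3$, and each token set has total size $kG/D$.
\item Hubs have entitlement $1$, witnesses have entitlement $G^{-3}$,
    and probes have entitlement $G^{-3}/H$.
\end{enumerate}

\begin{lemma}
\label{thm:trn-regular}
If $D \ge 100\alpha\nu^4$, then every $\alpha$-WEF$k$T+fPO allocation of this instance is regular.
\end{lemma}
\begin{proof}
Let $\theta \defeq \alpha/D \le 1/(100\nu^4)$, and write $\sigma(X)$ for the total size of a set $X$.
Every exponent is at most 128, so $d_i(X) \le (G/D)\sigma(X)$ and $\alpha\, d_i(X) \le \theta G \sigma(X)$.
Every exponent is non-negative, except possibly that of a probe for her target.

The stocks and tokens have total size at most $2\nu^2 kG^3$.
So all chores together have size at most $4\nu^2 H$,
and a lean hub's bundle has size at most $kG^4 + 2\nu^2kG^3 \le 2kG^4$.
If $i$ is a hub with $\sigma(A_i) \ge 2k$, then \eqref{eq:trn} gives
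$\sigma(A_i)/2 \le \theta G(\sigma(A_j) + k)/w_j$ for all $j \neq i$. Hence
\begin{equation}
\label{eq:size}
\sigma(A_j) + k \ge 50\nu^4 w_j\, \sigma(A_i)/G.
\end{equation}

(R1) Apply \eqref{eq:trn} to a scout $i$ and any hub.
It shows that the stock chores held by $i$ have total size at most $k\eta + w_i \theta G \cdot 4\nu^2 H$.
There are at most $\nu^2 + 4\nu H \le 5\nu^2 H$ scouts,
and their total entitlement is at most $5\nu^2 G^{-3}$.
So the stock chores held by scouts have total size at most
\[ 5\nu^2/G + 20\nu^4\theta kG^3 \le 1 + kG^3/5 < kG^3. \]
Thus the scouts cannot exhaust any stock.

(R2) Suppose hub $i$ holds a whole batch, so that $\sigma(A_i) \ge kG^4$.
By \eqref{eq:size}, every other hub's bundle has size more than $2\nu^2kG^3$,
and so contains a batch chore.
Also by \eqref{eq:size}, every witness's bundle has size at least 1.
Fix a witness. By (R1) and \cref{thm:scout}, she holds only chores of size $\eta$.
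If some agent $j$ had an empty bundle, then \eqref{eq:trn} for this witness and $j$ would give
\[ (1 - k\eta)G^3 \le \theta G \cdot k\eta / w_j \le \theta G \cdot k\eta \cdot G^3H = \theta G^3, \]
which is false.

(R3) If hub $i$ holds a whole major batch, then she is not lean, and $\sigma(A_i) \ge kG^5$.
By \eqref{eq:size}, every other hub's bundle has size more than $2kG^4$, so no hub is lean.

(R4) Suppose hub $b$ holds her whole minor batch, and witness $(b, b')$ holds a subset of $T_{b,b'}$.
Hub $b$'s disutility for $T_{b,b'}$ is $kG/D$, and her disutility for any $k$ chores is at most $kG/D$.
So \eqref{eq:trn} gives $kG^4/2 \le \alpha G^3 \cdot 2kG/D = 2\theta kG^4$, which is false.

(R5) Suppose witness $(b, b')$ holds all of $T_{b,b'}$, and hub $b'$ is lean.
Apply \eqref{eq:trn} to this witness and hub $b'$.
The left side is at least $G^3 D^3 (kG/D - k\eta) \ge D^2kG^4/2$.
The witness has exponent at most 1 for every chore in $A_{b'}$,
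so the right side is at most $\alpha(2DkG^4 + kG/D) \le 3\alpha DkG^4$.
This gives $D \le 6\alpha$, a contradiction.
\end{proof}

\begin{theorem}
\label{thm:trn}
For every $\eps \in (0,1)$, there is a $\delta > 0$ such that finding an
$n^{\delta}$-WEF$\lfloor n^{1-\eps} \rfloor$T+fPO allocation of additive chores is PPAD-hard.
This holds even if there are only three distinct entitlements,
and all disutilities and entitlements are integers bounded by a polynomial in $m$.
\end{theorem}
\begin{proof}
Build the instance above with $D \defeq 100\nu^5$.
It has $n \le 6\nu^2G^5k \le \nu^{\gamma}k$ agents, for an absolute constant $\gamma$.
Choose $k \defeq \nu^{\lceil \gamma/\eps \rceil}$ and $\delta \defeq 1/(\gamma + \lceil \gamma/\eps \rceil)$.
Then $n^{1-\eps} \le \nu^{\gamma}k^{1-\eps} \le k$ and $n^{\delta} \le \nu$,
and the instance has size polynomial in $\nu$.
Multiplying the disutilities by $D^{18}/\eta$ and the entitlements by $G^3H$
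makes them polynomially bounded integers.

Any solution is $\nu$-WEF$k$T+fPO, so it is regular by \cref{thm:trn-regular} with $\alpha = \nu$.
The theorem follows from \cref{thm:regular,thm:symnash}.
\end{proof}

\begin{corollary}
\label{thm:wef1t}
Finding a WEF1T+fPO allocation of additive mixed manna with unequal entitlements is PPAD-complete.
\end{corollary}
\begin{proof}
Hardness follows from \cref{thm:trn}.

For membership, we use \cite[Theorem 7]{shah}. It places in PPAD the problem of finding
an fPO allocation such that for all $i$ and $j$, deleting at most one item from each of $A_i$ and $A_j$
ends $i$'s weighted envy towards $j$.
Such an allocation is WEF1T, by the argument of \cite[Theorem 1]{gs}.
Indeed, we may assume that $i$ deletes from $A_i$ only a chore, of value $-x \le 0$,
and from $A_j$ only a good, of value $x' \ge 0$, where an absent item has value 0.
So $(v_i(A_i) + x)/w_i \ge (v_i(A_j) - x')/w_j$.
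This remains true when both $x$ and $x'$ are replaced by $\max(x, x')$,
which is the effect of transferring the item of larger magnitude.
\end{proof}

\section{Conclusion and Open Problems}
\label{sec:conclusion}

For additive chores, WEF1+fPO allocations exist whatever the entitlements are,
but their approximability depends sharply on the entitlements.
With equal entitlements, two deletions and a factor of 2 make the problem tractable.
With two distinct entitlements, it stays PPAD-hard for $n^{1-\eps}$ deletions
and every polynomial-time computable factor $\alpha(n,m)$.

Our reduction relies on fractional trades:
a probe's bid for her target matters even when that chore is far larger than her whole bundle.
It would be interesting to know whether a factor independent of $\rho$
can be achieved in polynomial time when fPO is relaxed to PO.

We have not optimized the exponent $1/400$,
and the right exponent of $\rho$ may be anywhere between $1/400$ and 1.
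Our hard instances also have $\rho > m$ and $k < n$.
So the best factor for constant $\rho$, and the complexity for $k \ge n$, are not settled here.

\end{document}
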